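# Universality of search on OneMax-like landscapes for estimation of distribution algorithms of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro derived one rate of diversity loss on a flat landscape for a whole class of maximum-likelihood EDAs. He expected that search on other landscapes would depend on the structure of the model. We show that on OneMax, with truncation selection at a fixed ratio and structures of bounded degree, search is universal too. The rule that learns the structure is arbitrary. Let $L$ be the number of variables and $N$ the population size, with $\log^4L\le N\le e^{o(L)}$. An EDA with decomposable structures, such as MIMIC, follows the classical univariate trajectory in every variable if and only if $N/(\sqrt L\log L)\to\infty$. For arbitrary networks of bounded degree with at most $k$ parents per variable, and $N\ge L^{k+1}\log L$, the optimum is found with high probability after $(1+o(1))\pi\sqrt L/(2I)$ generations, where $I$ is the selection intensity. For decomposable structures with components of polylogarithmic size, $L\,\mathrm{polylog}\,L$ evaluations suffice. Versions of these results hold for linear functions with bounded integer weights, a constant fraction of which equal 1. Two counterexamples show that the threshold $\sqrt L\log L$ needs both bounded degree and decomposability.

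## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly samples a probability model, selects the better samples, and fits a new model to them. In UMDA the variables of the model are independent. MIMIC [1], ECGA [2] and BOA [3] also learn a graph of dependencies in every generation. This makes them hard to analyze, because the graph is chosen by looking at the same random sample that sets the parameters.

Shapiro [4] proposed to avoid this difficulty by proving results that hold however the graph is chosen. For maximum-likelihood EDAs he obtained the rate of diversity loss on a flat landscape, and a lower bound on the population size for the Needle problem. He left landscapes with a slope as an open problem, and expected that search on them would not be universal.

For UMDA these landscapes are now well understood. Without margins it optimizes OneMax in $O(\sqrt L)$ generations if $N\ge C\sqrt L\log L$, and it fails if $N\le c\sqrt L\log L$ [5, 6]. Its genetic drift is also known sharply [7]. Much less is known for multivariate EDAs, as the survey [8] explains. There are convergence theorems for infinite populations [9] and experimental studies of MIMIC [10]. The formula $\pi\sqrt L/(2I)$ for the convergence time on OneMax comes from an approximate model with independent variables [11], and it has been applied heuristically to BOA [12]. To our knowledge, no runtime bound on OneMax has been proved for MIMIC, ECGA or BOA.

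In this paper, four results are proved for truncation selection. The first three concern OneMax and similar linear functions, which may have flat directions. They hold for every rule that chooses graphs of bounded degree, even a hostile one.

1. If the graphs are decomposable, all marginals follow the univariate trajectory exactly when $N\gg\sqrt L\log L$. Neither the trajectory nor the threshold depends on the rule.
2. For general graphs, a polynomial population finds the optimum in the time predicted by the classical formula, including its constant.
3. For decomposable graphs with polylogarithmic components, a population of size $\sqrt L\,\mathrm{polylog}\,L$ does the same.
4. The threshold fails outside its class. A rule that builds stars can lose the optimum when $N$ is almost $L^2$. A non-decomposable rule of degree two can destroy the trajectory when $N$ is almost $L^{3/4}$.

The first two results apply to maximum-likelihood MIMIC as it stands. For ECGA, BOA and dependency trees, the degree must be capped.

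Selection creates correlations between variables, which is Bulmer's effect [13], and sampling creates more. The proofs rest on the observation that a learning rule can do little with a weak interaction except keep it or erase it. A kept interaction accumulates noise as a martingale. An erased one restarts almost from zero. A union bound over all small sets of variables and all time intervals therefore handles every rule at once.

## 2 Estimation of Distribution Algorithms

The search space is $\{0,1\}^L$. A model is a Bayesian network
$$P(x)=\prod_{i=1}^L P(x_i\mid x_{\pi(i)}),$$
where $\pi(i)$ is the set of parents of $i$. The *family* of $i$ is $\mathrm{fam}(i)=\{i\}\cup\pi(i)$. The first model $P_0$ is uniform and has no edges. Generation $t$ has four steps.

1. Draw $M$ vectors independently from $P_t$.
2. Keep the $N$ best, breaking ties at random. Let $R_t$ be their empirical distribution.
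3. Choose a directed acyclic graph.
4. Set $P_{t+1}(x_i\mid x_{\pi(i)})=R_t(x_i\mid x_{\pi(i)})$. If a parent configuration does not occur, use any value.

This is the class SML-EDA of [4] with truncation selection. The rule in step 3 may be random, may use the whole history, and may know the optimum.

### 2.1 The class of algorithms and landscapes

**Assumption 1.** The ratio $\rho=N/M\in(0,1)$ is constant, and $\log^4L\le N\le e^{o(L)}$.

**Assumption 2.** In every graph each variable has at most $D$ neighbours, of which at most $k$ are parents. Here $1\le k\le D$ are constants. We write $r=k+1$.

We label values so that $x_i=1$ is the wrong value.

**Assumption 3.** The algorithm minimizes the cost $Z(x)=\sum_i a_ix_i$. The weights lie in $\{0,1,\dots,W\}$ for a constant $W$, and at least a fixed positive fraction of them equal 1.

OneMax is the case in which all weights are 1. A variable is *relevant* if $a_i>0$. We write $Z_A=\sum_{i\in A}a_ix_i$.

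**Definition 1.** A graph is *decomposable* if the parents of each variable are pairwise adjacent. A set $A$ is *covered* by $i$ if $i\in A\subseteq\mathrm{fam}(i)$.

Chains, forests and disjoint complete blocks are decomposable. In a decomposable graph, $\pi(i)$ lies in the family of the last parent of $i$. By induction along the graph, $P_{t+1}$ and $R_t$ then agree on every family.

Limits are taken as $L\to\infty$, and "with high probability" means with probability $1-o(1)$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the constants in the assumptions.

### 2.2 The selection step

Break ties with independent uniform labels, and condition on the cost $y$ and the label of the best discarded vector. The $N$ kept vectors are then independent, with law
$$Q_t(x)=\frac{w(Z(x))\,P_t(x)}{F},\qquad F=E_{P_t}\,w(Z).$$
Here $w$ is a *threshold function*: it equals 1 below $y$, equals 0 above $y$, and lies in $[0,1]$ at $y$. Conditional statements about sampling noise are always given the past and this threshold.

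The number $F$ is distributed as the $(N+1)$-th smallest of $M$ uniform variables. With high probability $F=\rho+o(1)$ in all of the first $L$ generations, and we stop the analysis if this fails.

## 3 A universal law of search

Let $I=\varphi(\Phi^{-1}(\rho))/\rho$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. For $\theta\ge0$ put
$$q_i(\theta)=\frac1{1+e^{a_i\theta}},\qquad \sigma(\theta)^2=\sum_i a_i^2\,q_i(\theta)(1-q_i(\theta)).$$
Then $\sigma$ is nonincreasing and $\sigma(\theta)^2\asymp Le^{-\theta}$. Define $\theta(t)$ and $T^*\asymp\sqrt L$ by
$$t=\frac1I\int_0^{\theta(t)}\sigma(\theta)\,d\theta,\qquad T^*=\frac1I\int_0^\infty\sigma(\theta)\,d\theta .$$
For OneMax this gives the formulas of [11]:
$$q_i(\theta(t))=\tfrac12\bigl(1-\sin(It/\sqrt L)\bigr),\qquad T^*=\frac{\pi\sqrt L}{2I}.$$

**Definition 2.** An EDA *follows the univariate law* if, for every fixed $\alpha>0$,
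$$\max_{t\le(1-\alpha)T^*}\ \max_i\ \bigl|P_t(x_i=1)-q_i(\theta(t))\bigr|\to0\quad\text{in probability.}$$

**Theorem 1.** *Under Assumptions 1–3, an EDA whose graphs are decomposable follows the univariate law if and only if $N/(\sqrt L\log L)\to\infty$.*

Above this threshold, for any fixed $\alpha>0$, a vector of cost at most $\alpha L$ is therefore sampled within $O(N\sqrt L)$ evaluations with high probability.

The proof needs three lemmas. The first describes model fitting and the second describes selection. The third combines them over a whole run. We state them for general graphs, since Section 4 uses them again.

The *interaction* of a nonempty set $A$ under a distribution $R$ is
$$J_A(R)=\sum_{x_A}(-1)^{|A|-\sum_{i\in A}x_i}\log R(x_A).$$
For one variable this is its log-odds. The alternating sum annihilates every function that does not depend on all the variables of $A$.

A network is *$\varepsilon$-weak* with respect to a product distribution $b=\prod b_i$ if
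$$P(x_i\mid x_{\pi(i)})=b_i(x_i)\,(1+g_i(x)),\qquad |g_i|\le\varepsilon\quad\text{for all } i.$$
In Lemmas 1 and 2, $\varepsilon$ is at most a sufficiently small constant.

**Lemma 1.** *Let $R$ have positive marginals on sets of size at most $r$, and let $|J_A(R)|\le\varepsilon$ for $2\le|A|\le r$. Let $b$ be the product of its one-variable marginals. Let $P$ be fitted to $R$ on a graph satisfying Assumption 2. Then $P$ is $C\varepsilon$-weak with respect to $b$. If $|A|\le r$ and $A$ is not covered, then $J_A(P)=O(\varepsilon^2)$. If $A$ is covered by $i$, then*
$$|J_A(P)-J_A(R)|\le C\sum_{B,B'}|J_B(R)|\,|J_{B'}(R)|+C\varepsilon^3. \tag{1}$$
*The sum is over intersecting subsets $B,B'$ of $\mathrm{fam}(i)$, each of size at least two, such that $B$ is not covered and $i\in B'$.*

*Proof.* Put $\psi_B=\prod_{j\in B}(x_j-b_j(1))$, so that $|\psi_B|\le1$. For $|S|\le r$, expansion in this orthogonal basis gives
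$$\frac{R(x_S)}{b(x_S)}=1+\sum_{B\subseteq S}c_B\psi_B. \tag{2}$$
Here and below the sums are over $|B|\ge2$, and $c_B$ does not depend on $S$.

We show by induction on $|B|$ that $c_B=J_B(R)+O(\varepsilon^2)$. Fix the coefficients of the proper subsets of $B$. Then $J_B$ is increasing in $c_B$, because the sign of $\psi_B$ is the sign used in the alternating sum. For $|c_B|\le2\varepsilon$, expanding the logarithm gives $J_B=c_B+O(\varepsilon^2)$. Monotonicity forces $c_B$ to lie in this range, which proves the claim.

It follows that
$$g_i=\sum_{i\in B\subseteq\mathrm{fam}(i)}c_B\psi_B+O(\varepsilon^2), \tag{3}$$
so $P$ is $C\varepsilon$-weak. Expanding $\prod_j(1+g_j)$ gives
$$\frac{P(x_S)}{b(x_S)}=\sum_{V}E_b\Bigl[\prod_{j\in V}g_j\Bigm|x_S\Bigr].$$
Each $g_j$ has mean zero in $x_j$. A term therefore vanishes if some $j\in V\setminus S$ has no child in $V$. In the other terms every vertex of $V$ has a directed path within $V$ to $S$. By the degree bound there are at most $C^m$ such sets of size $m$. The terms with $m\ge2$ sum to $O(\varepsilon^2)$, and (3) gives
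$$\frac{P(x_S)}{b(x_S)}=1+\sum_{B\subseteq S,\ B\text{ covered}}c_B\psi_B+O(\varepsilon^2). \tag{4}$$
Taking $S=A$ proves the statement about uncovered sets.

Let $A$ be covered by $i$, and put $A'=A\setminus\{i\}$. Under either $P$ or $R$, the interaction $J_A$ is the alternating sum of
$$\log b_i(x_i)+\log\bigl(1+E[g_i\mid x_{A'}]\bigr).$$
Here $x_i$ is held fixed as an argument of $g_i$, and the expectation is over the other parents. If the parents have density $1+f$ with respect to $b$, where $f=O(\varepsilon)$, then
$$E[g_i\mid x_{A'}]=E_b[g_i\mid x_{A'}]+\mathrm{Cov}_b(g_i,f\mid x_{A'})+O(\varepsilon^3).$$
By (2) and (4), the two functions $f$ differ by the terms $c_B\psi_B$ with $B$ uncovered, up to $O(\varepsilon^2)$. Substitute (3) for $g_i$. The covariance of $\psi_B$ and $\psi_{B'}$ vanishes when $B\cap B'=\emptyset$, and (1) follows. □

**Lemma 2.** *Let $P$ satisfy Assumption 2 and be $\varepsilon$-weak with respect to $b$. Suppose that $|J_{\{i\}}(b)+a_i\theta|\le\eta\le1$ for all $i$, and that $\sigma=\sigma(\theta)$ is sufficiently large. Let $w$ be a threshold function with $F=Ew(Z)\ge\rho/2$, and put $\lambda=1-Ew(Z+1)/F$. Then $0\le\lambda\le C/\sigma$. For $|A|\le r$,*
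$$\log E[w(Z)\mid x_A]=\mathrm{const}-\lambda Z_A+O\bigl(\sigma^{-2}+\varepsilon e^{-\theta}/\sigma\bigr), \tag{5}$$
*where the constant does not depend on $x_A$. If $\varepsilon,\eta\to0$, $\sigma\to\infty$ and $F\to\rho$, then $\lambda\sigma\to I$.*

*Proof.* Changing $x_i$ changes at most $D+1$ factors of $P$. This has two consequences under any conditioning on other variables. The law of $x_i$ is $b_i(1+O(\varepsilon))$. The laws of the remaining variables given $x_i=0$ and given $x_i=1$ have density ratio $1+O(\varepsilon)$. Also, the Markov blanket of $i$ has at most $D^2$ members.

*Smoothness.* Choose $cL$ variables of weight 1, none in the blanket of another. Given all other variables they are independent. Even if half of them are fixed, the sum of the rest has variance at least $c\sigma^2$. Its characteristic function is then at most $e^{-c\sigma^2s^2}$ in modulus for $|s|\le\pi$.

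By Fourier inversion, the point probabilities of this sum are $O(1/\sigma)$ and their differences are $O(\sigma^{-2})$. Hence $z\mapsto Ew(Z+z)$ has first differences $O(1/\sigma)$ and second differences $O(\sigma^{-2})$. This stays true when up to $c'L$ variables are conditioned on or omitted from $Z$. In particular $0\le\lambda\le C/\sigma$.

*Influence.* We use a recursion of Dobrushin's type [14]. Let $\kappa_m$ be the largest value of
$$\bigl|E[w(z+Z')\mid x_B,x_i=1]-E[w(z+Z')\mid x_B,x_i=0]\bigr|$$
over $z$, $i\notin B$, $|B|\le m$ and $x_B$. Here $Z'$ is the cost outside $B\cup\{i\}$.

Let $\partial$ be the part of the blanket of $i$ outside $B$. The expectation $H(x_\partial)$ of $w(z+Z')$ given $x_B,x_i,x_\partial$ does not depend on $x_i$. The difference above is therefore at most $C\varepsilon\,E|H(x_\partial)-H(0)|$. To pass from $x_\partial$ to 0, first remove the shift $Z_\partial$, and then change the conditioning one variable at a time. This gives
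$$|H(x_\partial)-H(0)|\le CZ_\partial/\sigma+D^2\kappa_{m+D^2}.$$
The conditional mean of $Z_\partial$ is $O(e^{-\theta})$, so
$$\kappa_m\le C\varepsilon\,(e^{-\theta}/\sigma+\kappa_{m+D^2}).$$
Iterating $cL$ times yields $\kappa_r\le C\varepsilon e^{-\theta}/\sigma+e^{-cL}$.

Put $G_A(z)=Ew(z+Z-Z_A)$. We have shown that
$$E[w(Z+z)\mid x_A]=G_A(z+Z_A)+O(\kappa_r).$$
For bounded $z$, smoothness gives $G_A(z)=G_A(0)-sz+O(\sigma^{-2})$ with $s=O(1/\sigma)$. Averaging over $x_A$ at $z=0$ and $z=1$ gives $F=G_A(0)+O(1/\sigma)$ and $\lambda F=s+O(\sigma^{-2}+\kappa_r)$. Taking logarithms proves (5).

*The value of $\lambda$.* Repeat the recursion with the identity in place of $w$ and with no limit on $|B|$. It reads $\kappa\le C\varepsilon(e^{-\theta}+\kappa)$, so $\kappa=O(\varepsilon e^{-\theta})$. Reveal the variables with parents before children. The Doob martingale of $Z$ then has increments
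$$\bigl(a_j+O(\varepsilon e^{-\theta})\bigr)\bigl(x_j-P(x_j=1\mid x_{\pi(j)})\bigr).$$
These are bounded, and their conditional variances sum to $(1+o(1))\sigma^2$. By the martingale central limit theorem [15], $(Z-EZ)/\sigma$ converges to a standard normal variable.

Thus $Ew(Z+\lfloor s\sigma\rfloor)\to\Phi(\Phi^{-1}(\rho)-s)$ for each fixed $s>0$. By the bound on second differences,
$$\sigma\lambda F=\frac{F-Ew(Z+\lfloor s\sigma\rfloor)}{s}+O(s)+o(1).$$
Letting $s\to0$ gives $\lambda\sigma\to I$. □

We now follow a run. Let $\lambda_t$ be the value of $\lambda$ in generation $t$. Put $\theta_0=0$, $\theta_{t+1}=\theta_t+\lambda_t$ and $\sigma_t=\sigma(\theta_t)$.

For $|A|\ge2$ write $\tilde J_A=J_A$. For singletons write $\tilde J_{\{i\}}=J_{\{i\}}+a_i\theta$, using $\theta_t$ for $P_t$ and $\theta_{t+1}$ for $R_t$. Let
$$\varepsilon_t=\max_{s\le t}\ \max_{1\le|A|\le r}|\tilde J_A(R_s)|,\qquad\varepsilon_{-1}=0.$$

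**Lemma 3.** *Let $\Theta=\Theta(L)\ge1$ satisfy $Le^{-\Theta}\to\infty$. Suppose that one of the following holds.*

*(a) All graphs are decomposable, and $\delta:=(\sqrt L\,e^{rW\Theta}\log L/N)^{1/2}\to0$.*

*(b) $N\ge L^{rW}\log L$. In this case put $\delta=0$.*

*Then there is a constant $K$ such that with high probability, uniformly over all $t$ with $\theta_t\le\Theta$,*
$$\varepsilon_t\le K(\delta+1/\sigma_t),\qquad\lambda_t=(I+o(1))/\sigma_t .$$

*Proof.* We use induction on $t$. Assume the bound on $\varepsilon_s$ for $s<t$. Lemmas 1 and 2 then give the estimate of $\lambda_s$ for all $s\le t$. Comparing sums with integrals over $\theta$, we get $t=O(\sqrt L)$ and
$$\sum_{s\le t}\sigma_s^{-2}=O(\sigma_t^{-1}),\qquad\sum_{s\le t}\sigma_s^{-3}=O(\sigma_t^{-2}),\qquad\sum_{s\le t}\frac{e^{-\theta_s}}{\sigma_s}=O(1). \tag{6}$$

*Sampling noise.* For $|A|\le r$ we have $Q_s(x_A)\ge ce^{-rW\theta_s}$. Put $\nu(\theta)=(e^{rW\theta}\log L/N)^{1/2}$. Let $\xi_{A,s}$ be the alternating sum of $R_s(x_A)/Q_s(x_A)-1$.

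Conditionally, $\xi_{A,s}$ is an average of $N$ independent centred variables whose size and variance are $O(e^{rW\theta_s})$. Set it to zero once the induction hypothesis fails or $\theta_s>\Theta$. Apply Bernstein's inequality and its martingale form [16], with a union bound over all sets $A$ and all time intervals. With high probability:

- $R_s(x_A)/Q_s(x_A)=1+O(\nu(\theta_s))$ in every generation under consideration;
- the sum of $\xi_{A,s}$ over any interval of at most $n$ generations is $O(\sqrt n\,\nu(\Theta))$.

The union is over all intervals, so it includes those that the learning rule picks. Together with (5), the first bound gives
$$\tilde J_A(R_s)=\tilde J_A(P_s)+\xi_{A,s}+O\bigl(\nu(\theta_s)^2+\sigma_s^{-2}+\varepsilon_{s-1}e^{-\theta_s}/\sigma_s\bigr). \tag{7}$$
In case (a), the terms $\xi$ and $\nu^2$ sum to $O(\delta)$ over any interval. In case (b), $e^{\theta_s}\le L$ and $rW\ge2$ give $\nu(\theta_s)=O(\sigma_s^{-2})$.

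*Accumulation.* Put $e_{A,s}=J_A(P_{s+1})-J_A(R_s)$ if $A$ is covered in $P_{s+1}$, and $e_{A,s}=0$ otherwise. Go back from $t$ to the last model that did not cover $A$, or to $P_0$. In that model $\tilde J_A=O(\varepsilon_{t-1}^2)$, by Lemma 1. Summing (7) from there gives
$$\varepsilon_t\le C\Bigl(\delta+\frac1{\sigma_t}\Bigr)+C\sum_{s\le t}\varepsilon_{s-1}\frac{e^{-\theta_s}}{\sigma_s}+C\varepsilon_{t-1}^2+\max_A\sum_{s<t}|e_{A,s}|. \tag{8}$$
The quadratic term is $o(\delta+1/\sigma_t)$. In case (a) the last term is zero. We show next that in case (b) it is $O_K(\sigma_t^{-2})$, where the constant may depend on $K$.

*The cost of changing the graph.* Let $|B|\ge2$ and $s<t$. By (7) and Lemma 1, if $B$ is not covered in $P_s$, then $J_B(R_s)=O_K(\sigma_s^{-2})$. If it is covered, then $J_B(R_s)-J_B(R_{s-1})=O_K(\sigma_s^{-2})$.

Call a maximal run of generations $s<t$ in which $P_s$ covers $B$ a *spell* of $B$. Define its *length* as the sum of $\sigma_s^{-2}$ over the run. During a spell, $|J_B(R_s)|$ is at most $O_K(1)$ times its length. A variable lies in boundedly many covered sets at any one time. By (6), the spells of all sets containing a given variable have total length $O(1/\sigma_t)$.

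Now bound $e_{A,s}$ by (1). The cubic remainder is $O_K(\sigma_s^{-3})$, and so is each term in which $B$ or $B'$ is not covered in $P_s$. These sum to $O_K(\sigma_t^{-2})$.

In every other term, $B$ is covered in $P_s$ but not in $P_{s+1}$, so a spell of $B$ ends at $s$. Each pair of spells therefore occurs at most once. Since $B'$ meets $A$ and $B$ meets $B'$, the sum of these terms is at most a constant times a product of two total lengths. This is again $O_K(\sigma_t^{-2})$.

For large $L$, the last two terms of (8) can thus be absorbed in the first. The same holds at all earlier times. By (6) and the discrete Gronwall inequality, $\varepsilon_t\le C'(\delta+1/\sigma_t)$ with $C'$ independent of $K$. Taking $K=C'$ closes the induction. □

**Proof of Theorem 1**

*Sufficiency.* Let $\Theta\to\infty$ slowly enough for Lemma 3(a) to apply. Summing $\lambda_s\sigma_s=I+o(1)$ gives
$$t=\frac{1+o(1)}I\int_0^{\theta_t}\sigma(\theta)\,d\theta \tag{9}$$
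up to the first generation with $\theta_t>\Theta$. For $t\le(1-\alpha)T^*$ the value $\theta(t)$ is bounded, so $\theta_t=\theta(t)+o(1)$. The log-odds of $x_i$ under $P_t$ are $-a_i\theta_t+o(1)$. This is the univariate law.

*Necessity.* Suppose that $N\le H\sqrt L\log L$ along a subsequence, for a constant $H$. Choose a constant $\eta>0$ small in terms of $H$, and put $n=\lfloor\eta N/\log L\rfloor\le T^*/2$.

Repeat the induction for $n$ generations with $\Theta=1$, using only $0\le\lambda_s\le C/\sigma_s$. Then $\theta_n=O(\eta H)\le1$, and the noise sums are $O(\sqrt\eta)$. Inequality (8) gives $\varepsilon_{n-1}=O(\sqrt\eta)$.

Let $m_i(t)=\sum_{s<t}\xi_{\{i\},s}$. With high probability $|m_i(t)|\le C_1\sqrt\eta$ for all $i$ and all $t\le n$, and we stop the process if this fails. By (7),
$$\tilde J_{\{i\}}(P_n)=m_i(n)+O(\eta+H\eta^{3/2})+o(1). \tag{10}$$

We show that the $m_i$ spread out. Put $\beta=\log L/(4C_1\sqrt\eta)$ and $S_t=\sum_{i:a_i=1}e^{\beta m_i(t)}$. The weights $p_i=e^{\beta m_i(t)}/S_t$ are $O(L^{-1/2})$, and
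$$S_{t+1}/S_t=1+X_t,\qquad X_t=\sum_ip_i\bigl(e^{\beta\xi_{\{i\},t}}-1\bigr).$$
Conditionally, each $\xi_{\{i\},t}$ is an average of $N$ bounded centred variables and has variance at least $4/N$. Two of them have covariance $O(\sqrt\eta/N)$, since the pair interactions of $Q_t$ are $O(\sqrt\eta)$. As $\beta^2/N\to0$, the conditional moments satisf$$EX_t\ge(2-o(1))\frac{\beta^2}N,\qquad EX_t^2\le\bigl(O(\sqrt\eta)+o(1)\bigr)\frac{\beta^2}N,\qquad EX_t^4=O\Bigl(\frac{\beta^4}{N^2}\Bigr).$$
With high probability every $X_t$ is $O(\beta\nu(1))=o(1)$. Also $n\beta^2/N\to\infty$. Chebyshev's inequality for martingales now gives, with high probability,
$$\log(S_n/S_0)\ge\sum_{t<n}(X_t-X_t^2)\ge n\beta^2/N .$$
Hence some variable of weight 1 has $m_i(n)\ge n\beta/N\ge c\sqrt\eta$. Replacing $\beta$ by $-\beta$ gives another with $m_j(n)\le-c\sqrt\eta$. For small $\eta$, equation (10) shows that their marginals differ by a positive constant. The univariate law gives them the same value, so it fails. □

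## 4 A universal time to find the optimum

Theorem 1 describes the run up to its last stage. Finding the optimum requires that stage too, when wrong values have become rare. Let $T_{\rm opt}$ be the first generation in which a vector of cost zero is sampled.

**Theorem 2.** *Under Assumptions 1–3, let $N\ge L^{(k+1)W}\log L$. Then every EDA, decomposable or not, follows the univariate law, and $T_{\rm opt}=(1+o(1))T^*$ with high probability.*

*Proof.* Apply Lemma 3(b) with $Le^{-\Theta}=\sqrt{\log L}$. The law follows from (9) as before, because the marginals of $P_t$ are within $o(1)$ of those of $R_{t-1}$.

For $t\le(1-\alpha)T^*$, each variable of weight 1 is wrong with probability bounded away from zero, whatever its parents are. So $P_t(Z=0)$ is exponentially small in $L$. Since $M=e^{o(L)}$, with high probability the optimum is not sampled by then.

By (9), the first generation with $\theta_t>\Theta$ is $(1+o(1))T^*$. In it each relevant variable is wrong with probability at most $2e^{-\Theta}$, whatever its parents are. Hence $P_t(Z=0)\ge\exp(-C\sqrt{\log L})$. Since $M\ge L$, with high probability one of the samples is optimal. □

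The large population is needed in this proof to estimate probabilities conditioned on rare parent configurations. If the connected components of the graph are small, the last stage can be handled without estimating them.

**Theorem 3.** *Under Assumptions 1–3, suppose that all graphs are decomposable and have components of size at most $h\le L^{1/4}$. If*
$$N\ge\sqrt L\,(h\log L)^{3(k+1)W+2},$$
*then $T_{\rm opt}=(1+o(1))T^*$ with high probability.*

For polylogarithmic $h$ this allows $L\,\mathrm{polylog}\,L$ evaluations. The population bound is then optimal for the class up to logarithmic factors, since UMDA belongs to it.

*Proof.* Put $q_0=(h\log L)^{-3}$ and apply Lemma 3(a) with $e^\Theta=2/q_0$. As in Theorem 2, with high probability the optimum is not sampled before $(1-\alpha)T^*$. After $(1+o(1))T^*$ generations, every relevant marginal is at most $q_0$.

We analyze the following generations for as long as these marginals are at most $2q_0$ and $\mu=E_{P_t}Z\ge1$. The costs $Z_V$ of the components $V$ are independent integers in $[0,Wh]$, and $P(Z_V\ne0)\le2hq_0=o(1)$.

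*Progress.* By Cauchy–Schwarz, $\mathrm{Var}\,Z_V\ge P(Z_V=0)\,EZ_V^2$. So $v=\mathrm{Var}\,Z$ satisfies $\mu/2\le v\le Wh\mu$. The fourth central moment of $Z$ is at most $3v^2+W^2h^2v\le Ch^2v^2$. Hölder's inequality gives $E|Z-\mu|\ge c\sqrt\mu/h$. With $y$ the threshold cost,
$$F(\mu-E_{Q_t}Z)=(1-F)\,E(y-Z)_++F\,E(Z-y)_+\ge c\,E|Z-\mu|.$$

The mean cost of the selected sample has conditional variance $O(h\mu/N)$, and fitting preserves this mean. By Chebyshev's inequality, $\sqrt\mu$ falls by at least $c/h$ in a generation, except with probability $O(h^3/N)$. With high probability the stage therefore lasts $O(h\sqrt{Lq_0})=o(\sqrt L)$ generations, and over these
$$\sum_t\mu_t^{-1/2}=O(h\log L). \tag{11}$$

*The marginals stay small.* The Kolmogorov–Rogozin inequality [17] states that, for independent integer variables $Y_j$,
$$\max_zP\Bigl(\sum_jY_j=z\Bigr)\le C\Bigl(\sum_j\bigl(1-\max_zP(Y_j=z)\bigr)\Bigr)^{-1/2}.$$
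Let $V$ be the component of a relevant variable $i$. The other components satisfy $\sum_{V'}P(Z_{V'}\ne0)\ge\mu/(2Wh)$. So the point probabilities of $Z-Z_V$ are $O(\sqrt{h/\mu})$.

Put $G=Ew(Z-Z_V)$. Then $E[w(Z)\mid x_i=1]\le G$, while $F\ge G-C\sqrt{h/\mu}\,EZ_V$. It follows that
$$Q_t(x_i=1)\le P_t(x_i=1)+Ch^{3/2}q_0^2/\sqrt\mu .$$
By (11), selection raises this marginal by at most $O(h^{5/2}q_0^2\log L)=o(q_0)$ in total.

The sampling errors form a martingale with steps at most $1/N$ and total conditional variance $O(\sqrt L\,q_0/N)$. By [16] they exceed $q_0/2$ with probability at most $\exp(-cq_0N/\sqrt L)=o(1/L)$. So with high probability no relevant marginal passes $2q_0$.

The stage thus ends with $\mu<1$. Then $P_t(Z=0)=\prod_VP(Z_V=0)\ge e^{-2}$, and with high probability the optimum is sampled in that generation. □

## 5 The limits of universality

Outside the class of Theorem 1, the population size does depend on the structure, as Shapiro expected. The two rules below are deliberately hostile and know the optimum. The first uses hitchhiking [18]. The second uses the fact that a non-decomposable fit need not preserve marginals.

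**Theorem 4.** *Consider OneMax under Assumption 1, and fix $\gamma\in(0,1/4)$.*

*(a) For $\sqrt L\le N\le L^{2-\gamma}$, there is a rule whose graphs consist of one star and isolated variables, under which with high probability the optimum is never sampled.*

*(b) For $\sqrt L\le N\le L^{3/4-\gamma}$, there is a rule with graphs of degree two under which, with high probability, a marginal exceeds $0.6$ within $o(\sqrt L)$ generations. In particular the univariate law fails.*

In both proofs, $\nu=\sqrt{\log L/N}$.

*Proof of (a).* Put $g=L^{\gamma/4}$ and $n=\lfloor L^{1/2-\gamma/8}\rfloor$. Split the variables $2,\dots,L$ into two halves, which serve as candidates in alternate generations. If both values of $x_1$ occur among the selected vectors, compute for each candidate
$$d_j=R_t(x_j=1\mid x_1=0)-R_t(x_j=1\mid x_1=1).$$
Make candidates with $d_j>0$ children of variable 1, one at a time, until their $d_j$ sum to a value in $[g,g+1]$. If this is impossible, use no edges. Note that the candidates of generation $t$ are isolated in $P_t$.

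We follow the first $n$ generations while the marginals of $x_2,\dots,x_L$ lie in $[1/4,3/4]$ and $p_t=P_t(x_1=0)\le2/3$.

Given $x_1$, the cost is a sum of independent Bernoulli variables with variance of order $L$. If the star is present, the conditional mean is larger by $g+O(1)$ for $x_1=0$, and the conditional variances differ by $O(g)$. The Berry–Esseen error is $O(L^{-1/2})$, so
$$E[w\mid x_1=1]-E[w\mid x_1=0]\asymp g/\sqrt L .$$
Hence $Q_t(x_1=0)\le p_t(1-cg/\sqrt L)$ with the star. Without it, $Q_t(x_1=0)\le p_t(1+C/\sqrt L)$.

Let $j$ be a candidate, and put $G_u(z)=E[w(Z-x_j+z)\mid x_1=u]$ for $u=0,1$. The two conditional costs can be coupled so that they differ by $O(g)$ in mean absolute value, independently of the candidates. The candidates supply smoothness as in Lemma 2. So $G_0$ and $G_1$ differ by $O(g/\sqrt L)$, and their first differences differ by $O(g/L)$. Given $x_1=u$, selection multiplies the odds of $x_j$ by $G_u(1)/G_u(0)$. Therefore
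$$Q_t(x_j=1\mid x_1=0)-Q_t(x_j=1\mid x_1=1)=O(g/L)=o(N^{-1/2}). \tag{12}$$

Condition on the selected values of $x_1$, and suppose that both occur. Then $d_j$ is a difference of two independent binomial proportions. Its mean is given by (12), its variance is at least $c/N$, and its kurtosis is bounded. So $d_j\ge c/\sqrt N$ with probability at least $c$. By Markov's inequality applied to the number of failures, with probability bounded away from zero this holds for $cL$ candidates. Since $L/\sqrt N\gg g$, the next model contains the star with conditional probability at least $c$.

We next check that the stopping conditions do not occur. By (12) and Hoeffding's inequality, with high probability $\mathrm{Cov}(x_1,x_j)=O(\nu)$ for every child $j$ in every model. Conditioning on $x_1$ shows that selection moves any marginal other than that of $x_1$ by $O((1+\nu g)/\sqrt L)=O(1/\sqrt L)$. It raises $p_t$ by at most the same order. Over $n$ generations these changes are $o(1)$. So are the accumulated sampling errors, which are $O(\sqrt n\,\nu)$ with high probability.

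Replace $p_t$ by zero after any stop. The estimates above give $Ep_{t+1}\le(1-cg/\sqrt L)\,Ep_t$ for $t\ge1$. Hence $Ep_n\le\exp(-cL^{\gamma/8})=o(1/N)$. Since $p_n$ is a multiple of $1/N$, with high probability the right value of $x_1$ has been lost for good. Until then, the isolated half of the variables makes the probability of the optimum at most $e^{-cL}$ per sample. □

*Proof of (b).* Put $n=\lfloor L^{1/2-\gamma/2}\rfloor$, so that $n^{3/2}/N\ge cL^{\gamma/4}$. Take $n$ disjoint pairs that avoid variable 1. Join pair $j$ by an edge in the models $P_j,\dots,P_{j+n-1}$, and remove that edge in $P_{j+n}$.

Call this pair $(u,v)$, let $R=R_{j+n-1}$, and write
$$R(x_1=1\mid x_u,x_v)=\alpha_0+\alpha_1x_u+\alpha_2x_v+\alpha_3x_ux_v .$$
If $u$ and $v$ are made the non-adjacent parents of variable 1, then
$$P_{j+n}(x_1=1)=R(x_1=1)-\alpha_3\,\mathrm{Cov}_R(x_u,x_v). \tag{13}$$
The rule does this, for one generation, whenever it raises the marginal. It ceases to do so once the marginal has exceeded $0.6$.

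Fitting preserves all other one-variable marginals and the marginals of joined pairs. Any larger set containing variable 1 is covered for at most one generation. The induction of Lemma 3 therefore applies over $2n$ generations, with $\theta_t=o(1)$, except that the log-odds of $x_1$ are only bounded by 1. This suffices for (7).

With high probability, all interactions of two or more variables are then at most $\varepsilon=O(\sqrt n\,\nu)$, and all other marginals are $1/2+o(1)$. Selection and sampling move the marginal of $x_1$ by $o(1)$ in total, and each jump in (13) is $o(1)$.

Sum (7) over the life of a pair. The errors total $O(n\nu^2+n/L+n\varepsilon/\sqrt L)=o(\sqrt{n/N})$. Each noise term has conditional variance $(16+o(1))/N$. By the martingale central limit theorem, the interaction of pair $j$ in $P_{j+n-1}$, divided by $\sqrt{n/N}$, has a nondegenerate normal limit, uniformly in $j$.

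Call the pair *large* if its covariance in that model is at least $L^{-\gamma/8}\sqrt{n/N}$ in absolute value. By Markov's inequality, with high probability at least half of the pairs are large. Passing to $R$ changes the covariance by $O(\nu)$, which is negligible in comparison.

In $P_{j+n-1}$, variable 1 is independent of pair $j$. By (5), the coefficient $\alpha_3$ computed from $Q_{j+n-1}$ is $O(1/L+\varepsilon/\sqrt L)=o(N^{-1/2})$. So, given the past, $\sqrt N\alpha_3$ computed from $R$ has a centred nondegenerate normal limit.

Each large pair thus offers an increase of at least $cL^{-\gamma/8}\sqrt n/N$ in (13), with conditional probability at least $c$. With high probability these offers total at least $cL^{\gamma/8}\to\infty$. The marginal must therefore pass $0.6$ within $2n$ generations. □

## 6 Conclusions

On OneMax and the linear landscapes considered here, the speed of search does not depend on how a structure of bounded degree is learned, provided the population is large enough. For decomposable structures, the population size at which the univariate law sets in is also the same for every rule. Above it, the spurious dependencies that a rule picks up from sampling noise do not affect the trajectory to leading order. Structure does matter when a variable can have many neighbours, or when fitting does not preserve marginals.

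Some gaps remain. For MIMIC on OneMax, a population slightly above $\sqrt L\log L$ is proved to reach any fixed fraction of the optimal fitness below one, but the bound for the exact optimum is $L^2\log L$. We expect this can be lowered. The obstacle is that long chains of rare wrong values can form near the end of the run. For non-decomposable graphs of bounded degree, the worst-case population needed for the univariate law on OneMax lies between $L^{3/4-o(1)}$ and $L^{k+1}\log L$. We also do not know whether a polynomial population suffices for every rule when the number of parents is bounded and the number of children is not.
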